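# Partially Interpretable Models with Short Explanations: Tight Guarantees on Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially interpretable decision list gives a sufficient explanation for each decision it makes. That explanation is an entire prefix of the list, so it can be long. We ask how much of the population can still be covered if explanations must be short, remain exactly sufficient, and lead to a wrong decision for at most an $\epsilon$ fraction of the people covered. We determine the optimal exponent of $\epsilon$ in two settings. Suppose first that the features are independent, or have bounded dependence, and that each rule reads at most $w$ of them. Then explanations consisting of a *single rule* retain an $\Omega(\epsilon^w)$ fraction of the coverage of a mistake-free list. The bound does not depend on the length of the list, the number of features, or their marginals, and no fixed explanation size gives a better exponent. On arbitrary populations, length matters: for a list of length $k$ and explanations of $d$ conditions, the optimal exponent is $\lceil k/d\rceil-1$. In both settings we also determine how the mistakes of the list are amplified. Finally, we show that decision lists are the only classifiers that admit such guarantees on every population as $\epsilon\to0$.

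**Keywords:** Interpretability, Decision List, Partially Interpretable Models, Sufficient Explanations

## 1. Introduction

A person who is denied a loan would like a reason that is both binding and brief. Frost et al. (2024) secure the first property with *partially interpretable decision lists*. Such a list either decides or passes the input to a black box. Each decision of the list has a *sufficient* explanation, meaning that everyone who satisfies the explanation receives the same decision.

Brevity is harder to obtain. The rule that fired is not a sufficient explanation on its own, because an earlier rule may override it for someone else (Figure 1). The explanation therefore also reports that all earlier rules failed. Frost et al. note one exception: in a *one-sided* list, where all rules have the same label, a single rule suffices.

```
if      collateral is high and no late payments  then approve
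else if utilization is above 80%                 then deny
else if income is high and tenure is long        then approve
else if recent inquiry and thin credit file      then deny
else return ⊥ and default to the black box
```
*Figure 1: "Recent inquiry and thin credit file" is not a sufficient reason for denial, since the first or third rule may approve such an applicant.*

Partial interpretability suggests a way out. We may modify the model, accept a few mistakes, and send more inputs to the black box. This leads to our question:

> Given that an accurate decision list exists, how much coverage can be kept when every explanation must be short?

The obvious approaches give no guarantee. The first few rules may cover almost nobody, while a later rule may be overridden on nearly all the inputs that satisfy it.

### 1.1. Our results

The *width* of a list is the largest number of features read by one rule.

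**Theorem 1 (main theorem, informal)** *Suppose there is a decision list of length $k$ and width $w$, with constant coverage and no mistakes. Allow mistakes $\epsilon$.*

1. *If the features have bounded dependence, single-rule sufficient explanations achieve coverage $\Omega(\epsilon^w)$, whatever $k$ is. No fixed explanation size guarantees more than $O(\epsilon^w)$. For independent features and small $\epsilon$, both bounds have the form $2^{\pm O(w)}\epsilon^w/w!$.*
2. *On an arbitrary population, explanations of $d$ conditions achieve coverage $\Omega(\epsilon^{\lceil k/d\rceil-1})$. This exponent is optimal already for $w=1$.*

If the list has mistakes $b$, the smallest rate of mistakes that short explanations can guarantee has order $b^{1/(w+1)}$ in the first setting and $b^{1/\lceil k/d\rceil}$ in the second. Thus the $O(b)$ guarantee of Frost et al. requires long explanations.

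The first part rests on a sharp inequality. Draw a person and ask how likely the rule that decides their case is to be the deciding rule for a second, random person who satisfies it. For independent features and full coverage, every positive integer moment of this probability is at least that of a product of $w$ independent uniform variables on $[0,1]$.

We obtain two further results. Under bounded dependence, the greedy algorithm of Frost et al. has a guarantee when run on the original rules, without forming their $k$-fold conjunctions (Corollary 7). For any classifier on a finite domain, the worst-case coverage is of the order of an integer power of $\epsilon$ if the classifier is a decision list over the permitted explanations. Otherwise it is zero for small $\epsilon$ (Theorem 10).

### 1.2. Related work

Table 1 summarizes the closest guarantees.

*Table 1: Comparison with prior work. Our coverage bounds are worst-case bounds for mistake-free lists of constant coverage.*

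| Work | Population | Explanation size | Sufficiency | Coverage |
|---|---|---|---|---|
| Theorems 4 and 5 | bounded dependence | one rule | ✓ | $\Theta(\epsilon^w)$ |
| Theorems 8 and 9 | any | $d$ conditions | ✓ | $\Theta(\epsilon^{\lceil k/d\rceil-1})$ |
| Frost et al. (2024) | any | grows with $k$ | ✓ | constant |
| Lovett et al. (2020) | uniform bits | depends on $w,\epsilon$ | ✓ | nearly all |
| Blanc et al. (2021) | uniform bits | depends on certificate complexity | ✗ | nearly all |

Lovett et al. (2020) show that, under the uniform distribution, a width-$w$ list is $\epsilon$-approximated by a sublist whose length depends only on $w$ and $\epsilon$. This yields explanations of bounded size for nearly everyone. Theorem 5 shows that the conclusion fails when features can be rare, even if they are independent. Theorem 4 determines what can still be guaranteed.

Sufficiency is studied by Dasgupta et al. (2022). Other hybrid models are developed by Wang and Lin (2021) and Schwartz et al. (2026). Anchors (Ribeiro et al., 2018; Blanc et al., 2021) keep the classifier fixed and relax sufficiency, whereas we change the classifier and keep sufficiency exact. Yu et al. (2020) measure the explanation size of lists, and Ignatiev and Marques-Silva (2021) compute exact explanations for a given list. Cooper et al. (2025) study classifiers in which every input has a short explanation, which is the depth-one case of Theorem 10. Bressan et al. (2024) characterize distribution-free approximation by decision trees without abstention. To our knowledge, the trade-off between explanation size and coverage has not been determined before.

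Several of our tools have earlier sources. The sampling argument adapts the method of Clarkson and Shor (1989) and the exponential decay lemma of Chazelle and Friedman (1990). The extremal distribution parallels exact formulas for violated constraints in random optimization problems (Gärtner and Welzl, 2001; Campi and Garatti, 2008). Our additional step is to recombine the features of several individuals. The hard instances build on the ODD-MAX-BIT function of Beigel (1994). Cutting a list into blocks follows Klivans and Servedio (2006), and the peeling in Section 5.2 follows Rivest (1987).

## 2. Problem formulation

The domain is $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$, with each $\mathcal X_i$ finite. A *population* $\mu$ is a distribution on $\mathcal X\times\{\pm1\}$. A *condition* is a subset of $\mathcal X$. It has *width* $w\ge 1$ if it depends on at most $w$ features.

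A partial decision list $(r_1,o_1),\dots,(r_k,o_k)$ returns the label $o_j$ of the first condition $r_j$ that holds. It returns $\perp$ if none holds. For any model $H:\mathcal X\to\{\pm1,\perp\}$, we use the population versions of the measures of Frost et al.:

$$\mathrm{coverage}(H)=\Pr[H(x)\ne\perp],\qquad \mathrm{mistakes}(H)=\Pr[H(x)\ne y\mid H(x)\ne\perp].$$

**Definition 2 (short explanations)** *Fix the width $w$. An explanation of size $d$ is a conjunction of at most $d$ conditions of width $w$. A model with explanations of size $d$ is a collection of labeled explanations $(E,o)$ such that no input of positive probability satisfies two explanations with different labels. The model returns $o$ on all of $E$, and returns $\perp$ where no explanation holds.*

These explanations are sufficient by construction. A one-sided list has explanations of size 1. A list of length $d$ has explanations of size $d$, namely $\neg r_1\wedge\dots\wedge\neg r_{j-1}\wedge r_j$.

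**Definition 3 (bounded dependence)** *Let $\nu_i$ be the marginal distribution of feature $i$. The population is $\kappa$-dependent if, for every $i$, every value $a$, and every assignment $z$ of positive probability to the other features,*

$$\nu_i(a)/\kappa\le\Pr[x_i=a\mid x_{-i}=z]\le\kappa\,\nu_i(a).$$

Independence is the case $\kappa=1$. The marginals may be arbitrarily skewed, and the joint distribution need not be close to a product. For example, consider a pairwise Markov random field with arbitrary single-feature potentials. If the sup-norms of the interaction log-potentials at each feature sum to at most $\beta$, the field is $e^{4\beta}$-dependent.

A *term* is a condition that fixes the values of at most $w$ features. Replacing each rule by the disjoint terms that make it up does not change the predictions of a list. For conjunctions of binary features, nothing needs to be split. For threshold rules on real features, we first bin each feature at the thresholds used by the list. Each term is then a box inside the original rule, on the same features.

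## 3. Algorithm

Consider a list of terms. The *clearance* of its $j$th term is

$$q_j=\Pr[\text{none of } r_1,\dots,r_{j-1}\text{ holds}\mid r_j\text{ holds}].$$

The probability that term $j$ makes the decision is $p_j=\mu(r_j)\,q_j$. Algorithm 1 keeps the terms that are rarely overridden and then chooses one label.

**Algorithm 1** Extracting single-rule explanations
```
Input: a decision list, a population, a tolerance ε
1: split the rules into terms and delete terms of probability zero
2: compute the clearance q_j of each term
3: for o in {+1, −1}:  K_o ← { j : o_j = o and q_j ≥ 1 − ε }
4: return the one-sided list K_o with the larger coverage
```

The algorithm evaluates two probabilities per term, and then two coverages. It is easy to check that its output mostly agrees with the input list. The difficulty is to show that the output covers a significant part of the population.

## 4. Provable guarantees

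**Theorem 4 (main theorem)** *Suppose a list of width $w$, and of any length, has coverage $c>0$ and mistakes $b$ on a $\kappa$-dependent population. For $\epsilon\in(0,1/2]$, let*

$$\gamma=\frac14\left(\frac{\epsilon}{6w\,\kappa^{w+2}}\right)^{w}.$$

*Then Algorithm 1 returns a model with explanations of size 1, coverage at least $\gamma c$, and mistakes at most $\epsilon+b/\gamma$.*

For fixed $w$ and $\kappa$ and small $b>0$, taking $\epsilon=b^{1/(w+1)}$ gives mistakes $O(b^{1/(w+1)})$. The next theorem shows that both exponents are optimal. It allows explanations that are longer, use both labels, and are unrelated to the rules of the list.

**Theorem 5** *For every $w$ there is $\epsilon_0>0$ such that the following holds for every $d$ and every $\epsilon\in(0,\epsilon_0]$. There is a population with independent binary features, and a width-$w$ list with coverage 1, no mistakes, and length $(4dw^2+1)^w$, such that:*

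1. *Every model with explanations of size $d$ and mistakes at most $\epsilon$ has coverage at most $3(40\epsilon)^w/w!$.*
2. *Label noise can be added so that the list has mistakes at most $6\epsilon(40\epsilon)^w/w!$, while every model with explanations of size $d$ and positive coverage has mistakes greater than $\epsilon$.*

### 4.1. Proof ideas

Assume first that the features are independent. Draw $M$ independent individuals $x^1,\dots,x^M$. A *recombination* is an input whose $i$th feature belongs to $\{x_i^1,\dots,x_i^M\}$ for every $i$. Let $J_M$ be the index of the first term satisfied by some recombination, with $J_M=\infty$ if there is none. Write $\pi_M(j)=\Pr[J_M=j]$, so that $\pi_1(j)=p_j$.

The term $J_M$ has survived many chances of being overridden, so it should have high clearance. It also fixes at most $w$ features, so with probability at least $M^{-w}$ the first individual satisfies it. One inequality captures both observations.

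**Claim 6** *If the features are independent, then for every $j$ and all integers $1\le L\le M$,*

$$(L/M)^w\,\pi_M(j)\le q_j^{M-L}\,\pi_L(j). \tag{1}$$

Taking $L=1$ and summing over $j$ gives

$$\sum_j p_j\,q_j^{M-1}\ge c\,M^{-w}. \tag{2}$$

The $(M-1)$st moment of a product of $w$ independent uniform variables is $M^{-w}$. Hence (2) is the inequality described in Section 1.1. Appendix B shows that it is sharp for every $M$ and $w$.

To prove Theorem 4, we apply (1) twice with $M\approx w/\epsilon$. Comparing $2M$ individuals with $M$ shows that $J_{2M}$ often has clearance at least $1-\epsilon$. Comparing $2M$ individuals with one transfers this to the population. A coupling then extends the result to dependent features. The details are in Appendix A.

For Theorem 5, observe that a short explanation can exclude only a few rare events. Switching on a rare feature that it does not mention preserves the explanation, but may change the correct label. Appendix B constructs a list for which this happens outside a set of mass $O(\epsilon^w)$.

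### 4.2. Learning without knowing the list

Algorithm 1 takes the list as input. The greedy algorithm of Frost et al. does not. Among rules that cover new mass at least $\ell$, it repeatedly appends one with the smallest rate of mistakes on that new mass. It stops at coverage $s$.

Their guarantee requires a search over conjunctions of up to $k$ conditions from the rule family $\mathcal R$ and their negations. Theorem 4 gives a guarantee for a search over $\mathcal R$ itself.

**Corollary 7** *In the setting of Theorem 4, suppose the list consists of $k$ terms from a family $\mathcal R$. Run the greedy algorithm on $\mathcal R$ with population probabilities, a single label, $s=\gamma c/2$, and $\ell=\gamma c/(4k)$. For one of the two labels, it returns a one-sided list with at most $2k$ rules, coverage at least $\gamma c/2$, and mistakes at most $8\epsilon+4b/\gamma$. It evaluates $O(k|\mathcal R|)$ probabilities.*

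## 5. Arbitrary populations

### 5.1. Coverage decays with the length of the list

Without assumptions on the population, some window of $d$ consecutive rules achieves the optimal exponent.

**Theorem 8** *Suppose a list has length $k$, coverage $c>0$, and mistakes $b$. Let $m=\lceil k/d\rceil$ and $\epsilon\in(0,1/2]$. Then some block of at most $d$ consecutive rules, used on its own, has coverage at least $\epsilon^{m-1}c$ and mistakes at most $\epsilon+b/\epsilon^{m-1}$.*

**Theorem 9** *Let $k\ge1$ and $D\ge d\ge1$ be integers, and let $\epsilon\in(0,1/8]$. Put $m=\lceil k/D\rceil$ and $\rho=4\epsilon D/(D-d+1)$. There is a population, and a width-1 list with length at most $k$, coverage $1/2$, and no mistakes, such that:*

1. *Every model with explanations of size $d$ and mistakes at most $\epsilon$ has coverage at most $\rho^{m-1}$.*
2. *Label noise can be added so that the list has mistakes at most $4\epsilon\rho^{m-1}$, while every model with explanations of size $d$ and positive coverage has mistakes greater than $\epsilon$.*

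Taking $D=d$ bounds the coverage by $(4d\epsilon)^{\lceil k/d\rceil-1}$, which matches the exponent in Theorem 8. It also shows that the mistakes $2b^{1/m}$, obtained there from $\epsilon=b^{1/m}$, have the optimal order for fixed $k$ and $d$.

Taking $D=2d$ gives the bound $(8\epsilon)^{\lceil k/(2d)\rceil-1}$, whose base does not depend on $d$. A variant in Appendix C gives coverage $O(2^{-\Omega(k/d)})$ even when 49% of the decisions may be wrong.

### 5.2. Decision lists are necessary

Could other classifiers have similar guarantees? Fix $f:\mathcal X\to\{\pm1\}$ and a nonempty family $\mathcal E$ of permitted explanations. For a population labeled by $f$, consider the best coverage of a model with explanations from $\mathcal E$ and mistakes at most $\epsilon$. Let $\Gamma(\epsilon)$ be the infimum of this coverage over all such populations.

Set $X_1=\mathcal X$. Obtain $X_{t+1}$ from $X_t$ by removing all sets $E\in\mathcal E$ for which $f$ is constant on $E\cap X_t$. The *depth* of $f$ is the least $m$ with $X_{m+1}=\emptyset$, or $\infty$ if there is none.

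The depth is finite exactly when $f$ is computed by a decision list over $\mathcal E$. Indeed, listing the removed sets round by round gives such a list. Conversely, $f$ is constant on the part of $X_t$ covered by the first rule that meets $X_t$, so every round makes progress.

**Theorem 10** *Let $N=|\mathcal E|$ and $0<\epsilon\le1/(10N)$. If $f$ has finite depth $m$, then*

$$\tfrac12(\epsilon/2)^{m-1}\le\Gamma(\epsilon)\le2N(5N\epsilon)^{m-1}.$$

*If $f$ has infinite depth, then $\Gamma(\epsilon)=0$.*

## 6. Conclusion

We determined how coverage scales when sufficient explanations must be short. Under bounded dependence, the exponent is the width of a rule, and single-rule explanations attain it. On arbitrary populations, the exponent is set by the ratio between the length of the list and the size of an explanation.

For independent features and small $\epsilon$, our bounds differ by a factor of $2^{O(w)}$, and the exact constant remains open. We also do not know the optimal dependence on $\kappa$. Determining it would show how quickly one regime turns into the other.

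## Appendix A. Proof of main theorem

Throughout this appendix, the list consists of terms of positive probability.

**Proof (of Claim 6)** Let $A$ be the event that $J_M=j$ and that some recombination of $x^1,\dots,x^L$ satisfies $r_j$. We bound $\Pr[A]$ from both sides.

*Lower bound.* Arrange the individuals as the rows of an $M\times n$ table. Permute each column independently and uniformly at random. This leaves $J_M$ unchanged. It also preserves the distribution of the table, because the features are independent.

If $J_M=j$, each column fixed by $r_j$ contains the required value. After the permutation, that value appears in the first $L$ rows with probability at least $L/M$, independently across columns. There are at most $w$ such columns, so

$$\Pr[A]\ge(L/M)^w\pi_M(j).$$

*Upper bound.* For $l>L$, obtain $z^l$ from $x^l$ by overwriting the features fixed by $r_j$ with their required values. The points $z^l$ are independent draws from the population conditioned on $r_j$. They are also independent of the first $L$ rows.

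On the event $A$ we have $J_L=j$. Moreover, each $z^l$ is then a recombination of the $M$ rows, so it satisfies no term before $r_j$. Therefore $\Pr[A]\le\pi_L(j)\,q_j^{M-L}$. ∎

**Claim 11** *If the features are independent and the list has coverage $c$, then for every $\epsilon\in(0,1)$,*

$$\sum_{j:\,q_j\ge1-\epsilon}p_j\ge\frac c2\left(\frac{\epsilon}{6w}\right)^w.$$

**Proof** Let $M=\lceil(w+1)/\epsilon\rceil$, so that $2M\le6w/\epsilon$. Write $c_L=\sum_j\pi_L(j)$. Adding individuals only adds recombinations, so $c=c_1\le c_M\le c_{2M}$.

If $q_j<1-\epsilon$, Claim 6 gives

$$\pi_{2M}(j)\le2^w e^{-\epsilon M}\pi_M(j)\le\tfrac12\pi_M(j).$$

These indices contribute at most $c_M/2\le c_{2M}/2$ to $c_{2M}$. Hence

$$\sum_{j:\,q_j\ge1-\epsilon}\pi_{2M}(j)\ge c/2.$$

Claim 6 with $L=1$ gives $p_j\ge(2M)^{-w}\pi_{2M}(j)$, and the claim follows. ∎

The next claim compares a dependent population with an independent one.

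**Claim 12** *Let $\nu=\prod_i\nu_i$. Let $\lambda$ be a distribution whose conditionals $\lambda_i=\lambda(x_i=\cdot\mid x_{<i})$ always satisfy $\nu_i/\kappa\le\lambda_i\le\kappa\nu_i$. If $F$ is a union of terms of width $w$, then*

$$\kappa^{-w}\nu(F)\le\lambda(F)\le\kappa^w\nu(F).$$

**Proof** We may assume $\kappa>1$. Mark each feature independently with probability $1/\kappa$.

Draw $x\sim\lambda$ independently of the marks. Set $x_i'=x_i$ if $i$ is marked. Otherwise draw $x_i'$ from the distribution $(\nu_i-\lambda_i/\kappa)/(1-1/\kappa)$. Given the earlier coordinates of both points, $x_i'$ has distribution $\nu_i$. Thus $x'\sim\nu$.

If $x\in F$, choose a term of $F$ that $x$ satisfies. All its features are marked with probability at least $\kappa^{-w}$, and in that case $x'\in F$. This proves $\nu(F)\ge\kappa^{-w}\lambda(F)$.

For the other inequality, draw $x'\sim\nu$ independently of the marks and generate $x$ coordinate by coordinate. Copy $x_i'$ if $i$ is marked, and otherwise draw $x_i$ from $(\lambda_i-\nu_i/\kappa)/(1-1/\kappa)$. Then $x\sim\lambda$, and the same argument gives $\lambda(F)\ge\kappa^{-w}\nu(F)$. ∎

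**Proof (of Theorem 4)** Let $\nu$ be the product of the feature marginals of $\mu$. By averaging, the inequalities in Definition 3 hold when we condition on any subset of the other features. In particular, the features have the same support under $\mu$ and $\nu$. Also, Claim 12 applies both to $\mu$ and to the distribution of the remaining features given any term.

*Comparing clearances.* Let $q_j^\nu$ be the clearance under $\nu$. Once the values fixed by $r_j$ are substituted, the earlier terms form a union of width-$w$ terms on the remaining features. Claim 12 gives

$$1-q_j\le\kappa^w(1-q_j^\nu).$$

Thus every term with $q_j^\nu\ge1-\epsilon/\kappa^w$ passes the clearance test in Line 3.

*Coverage.* By Claim 12, the list has coverage at least $\kappa^{-w}c$ under $\nu$. Apply Claim 11 to $\nu$ with tolerance $\epsilon/\kappa^w$. For one of the two labels $o$, the union of the terms in $K_o$ has $\nu$-mass at least

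$$\frac{\kappa^{-w}c}{4}\left(\frac{\epsilon}{6w\kappa^w}\right)^w.$$

By Claim 12, its $\mu$-mass is at least $\kappa^{-w}$ times this quantity, which is $\gamma c$.

*Mistakes.* Let $K$ be the returned set and $g\ge\gamma c$ its coverage. Then

$$g\le\sum_{j\in K}\mu(r_j)\le\frac1{1-\epsilon}\sum_{j\in K}p_j.$$

The output agrees with the list whenever the deciding term of the list is in $K$. This event has mass $\sum_{j\in K}p_j\ge(1-\epsilon)g$. The list is wrong on mass $bc$, so the output is wrong on mass at most $\epsilon g+bc$. Dividing by $g$ completes the proof. ∎

**Proof (of Corollary 7)** We use the averaging argument of Frost et al. Take $K$ and $g$ as above, and let $o$ be the label of $K$. For $j\in K$ we have $\mu(r_j)-p_j\le2\epsilon p_j$. Hence

$$\sum_{j\in K}\Pr[x\in r_j,\ y\ne o]\le\sum_{j\in K}(\mu(r_j)-p_j)+bc\le(2\epsilon+b/\gamma)\,g.$$

Until it stops, the greedy algorithm has covered mass less than $s\le g/2$. The uncovered masses of the terms in $K$ therefore sum to at least $g/2$. Terms with uncovered mass below $\ell$ contribute at most $k\ell\le g/4$, so the eligible terms contribute at least $g/4$.

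One eligible term must then have a rate of mistakes at most $8\epsilon+4b/\gamma$ on its uncovered part. So every step is well defined and meets this bound, and the output meets it too. There are at most $s/\ell=2k$ steps. ∎

## Appendix B. Lower bound for independent features

Theorems 5 and 9 both use the following calculation.

**Claim 13** *Let $\epsilon\in(0,1/8]$ and $Z\subseteq\mathcal X$. Suppose a model of positive coverage covers only inputs with deterministic labels. Let $R$ and $W$ be the masses it labels correctly and wrongly, and let $R_Z$ be the part of $R$ inside $Z$. Assume that*

$$W\ge4\epsilon(R-R_Z). \tag{3}$$

1. *If the model has mistakes at most $\epsilon$, its coverage is at most $2\mu(Z)$.*
2. *If labels in $Z$ are flipped with probability $4\epsilon$, the model has mistakes greater than $\epsilon$.*

**Proof** Let $g=R+W$. In the first case $W\le\epsilon g$, so (3) gives $R-R_Z\le g/4$. Thus $\mu(Z)\ge R_Z\ge(1-\epsilon-1/4)g\ge g/2$.

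In the second case, the new wrongly labeled mass is $W'\ge W/2+4\epsilon R_Z$. By (3),

$$4\epsilon g\le(1+4\epsilon)W+4\epsilon R_Z\le3W'.$$

Hence $W'/g\ge4\epsilon/3$. ∎

**Proof (of Theorem 5)** An explanation reads at most $D=dw$ features. Assume $\epsilon\le1/16$, and set $N=4wD$ and $p=8\epsilon/D$.

*Construction.* There are $w$ groups of $N+1$ binary features. The first $N$ features in each group are *rare*: each is active independently with probability $p$. The last feature is always active. Let $i_l(x)$ be the first active index in group $l$, and define

$$T(x)=\sum_{l=1}^w(i_l(x)-1),\qquad y=(-1)^{T(x)}.$$

The list has one rule for each tuple $(i_1,\dots,i_w)$, in lexicographic order. The rule tests that these $w$ features are active and returns $(-1)^{\sum_l(i_l-1)}$. The first rule that holds is $(i_1(x),\dots,i_w(x))$. So the list has coverage 1, no mistakes, and length $(N+1)^w$.

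*Correct decisions force wrong ones.* Suppose a model labels $x$ correctly using the explanation $E$. Choose a group $l$ and an index $i<i_l(x)$ such that $i_l(x)-i$ is odd and $E$ does not read that feature. There are at least $T(x)/2-D$ choices.

Activating the chosen feature gives an input $x'\in E$ with the opposite true label. The model is therefore wrong on $x'$, and $\mu(x')\ge p\,\mu(x)$. We can recover $x$ from $x'$ and $l$ by deactivating the first active feature in group $l$.

We apply this to two classes of inputs. Let $R_1$ and $R_2$ be the correctly labeled masses in the two classes.

- In the first class, some group has no active rare feature. Then $T(x)\ge N$, which leaves at least $wD$ choices. Each $x'$ arises from at most $w$ inputs, so $W\ge DpR_1=8\epsilon R_1$.
- In the second class, every group has exactly one active rare feature and $T(x)\ge4D$. There are at least $D$ choices. Here $x'$ determines $l$, since it is the only group with two active rare features. So $W\ge DpR_2=8\epsilon R_2$.

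Let $Z$ consist of the inputs in neither class. Averaging the two inequalities gives (3).

*The mass of $Z$.* An input in $Z$ has an active rare feature in every group. In addition, either $T(x)<4D$ or some group has two active rare features. Since $D\ge w$, a union bound gives

$$\mu(Z)\le\binom{4D+w}{w}p^w+w(Np)^{w+1}\le\frac{(40\epsilon)^w}{w!}+w(32w\epsilon)^{w+1}.$$

For $\epsilon$ below a constant that depends only on $w$, this is at most $\frac32(40\epsilon)^w/w!$. The noise in Claim 13 gives the list mistakes $4\epsilon\mu(Z)$. Both parts of the theorem now follow from that claim. ∎

**Sharpness of (2).** Consider the same list with arbitrary $N$ and $p$. Given that rule $(i_1,\dots,i_w)$ holds, an earlier rule holds exactly when some group $l$ has an active feature before $i_l$. So the rule that decides $x$ has clearance $(1-p)^{T(x)}$. As $N\to\infty$, the left side of (2) tends to

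$$\left(\sum_{s\ge0}p(1-p)^{sM}\right)^w=\left(\frac{p}{1-(1-p)^M}\right)^w.$$

This tends to $M^{-w}$ as $p\to0$.

## Appendix C. Proofs for arbitrary populations

**Proof (of Theorem 8)** Cut the list into $m$ consecutive blocks of at most $d$ rules. Let $P_t$ be the mass covered by the first $t$ blocks, so that $P_0=0$ and $P_m=c$.

Take the largest $t$ with $P_{t-1}\le\epsilon P_t$. It exists because $t=1$ qualifies. By maximality, $P_t\ge\epsilon^{m-t}c$. It follows that $P_t-P_{t-1}\ge\epsilon^{m-1}c$. This is immediate for $t=1$, and for $t\ge2$ it follows from $1-\epsilon\ge\epsilon$.

Used alone, block $t$ agrees with the list on the mass $P_t-P_{t-1}$ that it originally decided. It also covers some mass $e\le P_{t-1}$ that earlier blocks decided. Its rate of disagreement with the list is at most

$$\frac{e}{P_t-P_{t-1}+e}\le\frac{P_{t-1}}{P_t}\le\epsilon.$$

The mistakes of the list add at most $bc/(\epsilon^{m-1}c)$. ∎

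**Proof (of Theorem 9)**

*Construction.* There are $m$ blocks of binary features. The first $m-1$ blocks have $D$ features each, and the last has one. The list tests the features block by block, and an active feature in block $t$ returns $(-1)^t$. Its length is $(m-1)D+1\le k$.

An input has *level* $t$ if it has exactly one active feature in each of the blocks $t,\dots,m$ and none elsewhere. Its label is $(-1)^t$. Give level $t$ mass proportional to $\rho^{m-t}$, spread uniformly, so that the levels have total mass $1/2$. Put the remaining mass on the all-zero input, with a uniformly random label.

The list has coverage $1/2$ and no mistakes. Let $Z$ be level 1, so that $\mu(Z)\le\rho^{m-1}/2$.

*Correct decisions force wrong ones.* A model that covers the all-zero input has mistakes at least $1/4$, with or without noise on $Z$. We may therefore assume that the model does not cover it. Each satisfiable explanation then requires some feature to be active, so it requires at most $d-1$ features to be inactive.

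An input $x$ of level $t\ge2$ has $D$ *children*, obtained by activating one feature of block $t-1$. Each child has the opposite label and mass $\rho\mu(x)/D$. Distinct inputs have distinct children. An explanation that contains $x$ contains at least $D-d+1$ of its children. Summing over correctly labeled inputs outside $Z$ gives

$$W\ge\rho\,\frac{D-d+1}{D}\,(R-R_Z)=4\epsilon(R-R_Z).$$

The noise in Claim 13 gives the list mistakes $8\epsilon\mu(Z)\le4\epsilon\rho^{m-1}$. Both parts of the theorem follow from that claim. ∎

**Allowing 49% mistakes.** In this construction, delete the all-zero input, renormalize, and take $D=100d$ and $\rho=0.99$. An explanation that contains an input of level at least 2 contains at least $D-d$ of its children. Hence $W\ge0.98(R-R_Z)$.

A model with coverage $g$ and mistakes at most $0.49$ then has $R-R_Z\le g/2$ and $R\ge0.51g$. Therefore

$$g\le100\,\mu(Z)\le100\cdot0.99^{\lceil k/(100d)\rceil-1}.$$

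**Proof (of Theorem 10)**

*Lower bound.* Fix a population and let $P_t=\mu(\mathcal X\setminus X_{t+1})$, so that $P_0=0$ and $P_m=1$. Take the largest $t$ with $P_{t-1}\le(\epsilon/2)P_t$. As in the proof of Theorem 8, $P_t-P_{t-1}\ge(\epsilon/2)^{m-1}$.

Some label $o$ carries at least half the mass of $X_t\setminus X_{t+1}$. Give label $o$ to every $E\in\mathcal E$ such that $f=o$ on $E\cap X_t$. This one-sided model correctly labels mass at least $(P_t-P_{t-1})/2$. It can be wrong only outside $X_t$, so its mistakes are at most

$$\frac{P_{t-1}}{P_{t-1}+(P_t-P_{t-1})/2}\le\frac{2P_{t-1}}{P_t}\le\epsilon.$$

*Upper bound.* We use only that $X_m\ne\emptyset$. Let $Z_m$ consist of one point of $X_m$. For $t<m$, every $E\in\mathcal E$ that meets $X_{t+1}$ contains points of both labels in $X_t$. Choose one point of each label for every such $E$, and let $Z_t\subseteq X_t$ be the set of chosen points. Then $|Z_t|\le2N$.

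Put $\rho=5N\epsilon\le1/2$. Give each point of $Z_t$ weight $\rho^{m-t}$, adding the weights if a point belongs to several sets. The total weight is at least 1. Normalize it to obtain a population.

Consider a model of positive coverage, and let $t$ be the largest index such that it covers a point of $Z_t$. The covered weight is at most

$$2N\sum_{s\le t}\rho^{m-s}\le4N\rho^{m-t}.$$

If $t\ge2$, some explanation of the model meets $X_t$. It therefore contains points of both labels in $Z_{t-1}$, and the model is wrong on weight at least $\rho^{m-t+1}$. The mistakes are then at least $\rho/(4N)>\epsilon$.

So a model with mistakes at most $\epsilon$ has $t=1$, and its coverage is at most $2N\rho^{m-1}$. If the depth is infinite, this bound holds for every $m$, which gives $\Gamma(\epsilon)=0$. ∎
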